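# Fundamental limits of multi-task learning with a shared subspace of growing rank: Exact errors and sharp thresholds in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $t$ linear regression tasks in dimension $d$, with $m$ examples each, whose regressors share an unknown subspace of dimension $r$. When $r$ grows, the best achievable error was known only up to constant or logarithmic factors. Reading each task as one input sequence of a sequence multi-index model, we determine this error exactly for $1\ll r\ll d$, $m\propto r$ and $t\propto d$, at every positive noise level. A polynomial-time algorithm attains it without knowing the noise level or the spectrum of the tasks, so there is no computational gap. Without noise, Gaussian tasks of superlogarithmic rank are recovered exactly, in polynomial time, from $1+\varepsilon$ times their number of degrees of freedom.

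## 1 Introduction

Pretraining relies on the premise that many small datasets can reveal a representation that none of them reveals alone. Its standard model (Du et al., 2021; Tripuraneni et al., 2021) consists of tasks

$$y_i=X_i\beta_i+\sigma\xi_i\in\mathbb R^m,\qquad \beta_i=U\theta_i,\qquad i=1,\dots,t. \tag{1}$$

Here $X_i\in\mathbb R^{m\times d}$ and $\xi_i$ have independent standard Gaussian entries, and $U\in\mathbb R^{d\times r}$ has orthonormal columns. The learner estimates $B=[\beta_1,\dots,\beta_t]$ or the span of $U$. The model is also known as low-rank column-wise sensing.

What is the smallest achievable error, and can an efficient algorithm reach it? A long line of work answers this at the level of rates. Rates are inconclusive in the few-shot regime, where the number $mt$ of labels is comparable to the number $r(d+t-r)$ of unknowns. There, a constant factor separates learning nothing from learning everything. We settle the question in this regime.

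**Mapping tasks to sequences –** Troiani et al. (2025) analyze deep attention as a *sequence multi-index* (SMI) model, in which all tokens act through one shared low-dimensional projection. Take the $m$ examples of a task as tokens. If $\theta_i\sim\mathcal N(0,I/r)$, integrating out $\theta_i$ gives

$$y_i\mid X_i\sim\mathcal N\big(0,\ X_iUU^\top X_i^\top/r+\sigma^2I\big).$$

The covariance contains the score matrix of a tied rank-$r$ attention layer. Thus (1) is an SMI model with $r$ indices, length $m$ and a random link. Formally sending $r,m\to\infty$ in the state evolution of Troiani et al., with overlap $qI$, yields

$$\frac q{1-q}=\frac td\,\frac{\lambda^2q}{1+\lambda q},\qquad \frac m{r\lambda}=\sigma^2+1-q+\frac q{1+\lambda q}. \tag{2}$$

The first equation describes a spiked matrix with signal-to-noise ratio $\lambda$. The mapping therefore predicts that multi-task regression reduces to matrix denoising at a self-consistent noise level. The theorems of Troiani et al. require fixed $r$ and $m$, so (2) is only a guide. We prove the reduction directly.

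**Main contributions –**

- We obtain the exact optimal error for the regressors (Theorem 2.1) and, for isotropic tasks, for the subspace (Theorem 3.2).
- We give a polynomial-time algorithm attaining these errors. It also applies to deterministic task matrices and needs no informed initialization (Theorem 2.3).
- We locate the thresholds for weak and exact recovery with their sharp constants (Corollary 3.1 and Theorem 3.3).

### Further related works

**Shared linear representations –** At constant noise, Niu et al. (2024) closed a gap left by Tripuraneni et al. (2021), obtaining the subspace error $\sqrt{dr/(mt)}+\sqrt{dr^2/(m^2t)}$ up to logarithms. Thekumparampil et al. (2021) obtain noiseless recovery when $m\gtrsim r^2$ and $mt\gtrsim dr^2$, up to logarithms. Further algorithms and rates appear in Boursier et al. (2022), Vaswani (2023), Ding et al. (2026) and Cai et al. (2026). To our knowledge, none of these works identifies the limiting error or the thresholds.

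**Dense matrix sensing –** When each measurement involves all entries of $B$, equations analogous to (4) below were derived by Schülke et al. (2016) and Erba et al. (2025), and proved for extensive rank by Xu et al. (2025). Romanov and Gavish (2018) study message passing with optimal singular value shrinkage, and Berthier et al. (2020) prove state evolution for non-separable denoisers. These analyses do not cover (1), where each measurement sees one column and $m/d\to0$.

**Techniques –** We use Gaussian conditioning (Bolthausen, 2014), the shrinker of Gavish and Donoho (2017), and the resolvent calculation of Benaych-Georges and Nadakuditi (2012). Proving optimality by comparing areas under error curves comes from coding theory; see Montanari and Tse (2006) and Reeves and Pfister (2019). Our final refinement is a prox-linear method in the spirit of Charisopoulos et al. (2021).

## 2 Fundamental limits of multi-task learning

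### 2.1 Learning a low-rank task matrix

**Asymptotic limit –** Throughout,

$$r\to\infty,\qquad r/d\to0,\qquad m/r\to\mu\in(0,\infty),\qquad d/t\to\eta\in(0,\infty).$$

Random quantities converge in probability, and "w.h.p." means with probability tending to one. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Fix $\kappa>1$ and a probability measure $\nu$ on $[1/\kappa,\kappa]$ with mean one.

A sequence of rank-$r$ matrices $B$ is **regular** if the nonzero eigenvalues $w_1,\dots,w_r$ of $\Omega=rBB^\top/t$ lie in $[1/\kappa,\kappa]$ and, for every integer $p\ge0$,

$$\frac1t\sum_i\Big|\beta_i^\top\Omega^p\beta_i-\int w^{p+1}d\nu\Big|\to0. \tag{3}$$

This says that most tasks spread their energy over the spectrum in the same way. It implies that the empirical law of the $w_a$ tends to $\nu$. Every unit-norm tight frame of an $r$-dimensional subspace is regular, with $\nu=\delta_1$.

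An **invariant prior** is the law of $B=\sqrt{t/r}\,U\operatorname{diag}(\sqrt w)V^\top$, with $U,V,w$ independent and $U,V$ Haar distributed. We require that w.h.p. all $w_a\in[1/\kappa,\kappa]$, that their empirical law tends to $\nu$, and that $\mathbb E\|B\|_F^4=O(t^2)$. The main example, after enlarging $\kappa$, is **Gaussian tasks**: $U$ is Haar and the $\theta_i$ are independent $\mathcal N(0,\operatorname{diag}(w)/r)$.

Under an invariant prior, $\beta_i^\top\Omega^p\beta_i=(t/r)\sum_aw_a^{p+1}V_{ia}^2$ has conditional variance $O(1/r)$. Hence (3) holds in probability, and statements about regular sequences transfer by passing to almost surely convergent subsequences.

**Methodology –** As in the SMI analysis, we flatten the problem and encode the sharing in a non-separable prior. The algorithm turns the data into increasingly accurate Gaussian observations of $B$. The converse shows that its error curve already accounts for all the mutual information.

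### 2.2 Statistical limits: the optimal error

Define

$$q(\ell)=\frac{(\ell^2-\eta)_+}{\ell(\ell+\eta)},\qquad \tilde q(\ell)=\frac{(\ell^2-\eta)_+}{\ell(\ell+1)},\qquad e(\lambda)=\int w\,[1-q(\lambda w)\tilde q(\lambda w)]\,d\nu.$$

By Lemma A.1, $\lambda e(\lambda)$ increases strictly from $0$ to $1+\eta$. Let $\lambda_\star$ be the unique solution of

$$\lambda\big(\sigma^2+e(\lambda)\big)=\mu, \tag{4}$$

and put $e_\star=e(\lambda_\star)$. If $\sigma=0$ and $\mu\ge1+\eta$, put $\lambda_\star=\infty$ and $e_\star=0$.

**Theorem 2.1.** *Let $\sigma>0$ and $\mathcal D=(X_i,y_i)_{i\le t}$. Under every invariant prior,*

$$\frac1t\,\mathbb E\big\|B-\mathbb E[B\mid\mathcal D]\big\|_F^2\to e_\star.$$

The proof is in Appendix C.

### 2.3 Computational limits: no gap

Let $h(y)=y^{-1}\sqrt{(y^2-1-\eta)^2-4\eta}$ for $y>1+\sqrt\eta$, and $h(y)=0$ otherwise. The denoiser $F_\lambda(R)$ keeps the top $r$ singular triples of $R$ and replaces each singular value $x$ by $c\,h(x/c)$, where $c=\sqrt{t/(\lambda r)}$. It uses $d/t$ for $\eta$.

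**Algorithm 1.** The inputs are $\mathcal D$, $r$ and a tolerance $\delta\ge0$. Set $\hat B_0=0$, $\hat s_0=\sum_i\|y_i\|^2/(mt)$ and $\hat s_{-1}=\infty$. For $k=0,1,\dots$:

1. For each task, project $y_i-X_i\hat\beta_{k,i}$ orthogonally to $z_{0,i},\dots,z_{k-1,i}$ and normalize it to get $z_{k,i}$. Set $f_{k,i}=X_i^\top z_{k,i}$. If the projection vanishes, set $z_{k,i}=0$ and draw $f_{k,i}\sim\mathcal N(0,I)$.
2. Put $\hat\gamma_k=(1/\hat s_k-1/\hat s_{k-1})^{1/2}$. Form $R_k$ with columns $\hat\beta_{k,i}+\frac{\hat s_k}{\sqrt m}\sum_{l\le k}\hat\gamma_lf_{l,i}$.
3. Set $\hat B_{k+1}=F_{m/(r\hat s_k)}(R_k)$ and $\hat s_{k+1}=\hat s_0-\|\hat B_{k+1}\|_F^2/t$.
4. If $\hat s_{k+1}\notin(\delta,\hat s_k-\delta)$, return $\hat B_{k+1}$.

Orthogonalization replaces the Onsager correction of message passing. There are at most $1+\hat s_0/\delta$ rounds, each requiring matrix-vector products and one singular value decomposition.

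Call a matrix **$\delta$-small** if it equals $E_1+E_2$ with $\|E_1\|_F^2+r\|E_2\|^2\le\delta t$. Call it **negligible** if it is w.h.p. $\delta$-small for every fixed $\delta>0$. Define

$$s_0=1+\sigma^2,\qquad \lambda_k=\mu/s_k,\qquad s_{k+1}=\sigma^2+e(\lambda_k).$$

**Lemma 2.2 (State evolution).** *Let $B$ be regular and $\sigma\ge0$. Fix $k$ with $s_0>\dots>s_k$, and run Algorithm 1 with $\delta=0$. W.h.p. it executes round $k$, and $R_k-B-\sqrt{s_k/m}\,G$ is negligible for some standard Gaussian matrix $G$. Moreover, $\hat s_{k+1}\to s_{k+1}$ and $\|\hat B_{k+1}-B\|_F^2/t\to e(\lambda_k)$.*

**Theorem 2.3.** *Let $\sigma\ge0$ and $\varepsilon>0$. For all sufficiently small $\delta>0$ and every regular sequence $B$, the output of Algorithm 1 satisfies $\big|\|\hat B-B\|_F^2/t-e_\star\big|\le\varepsilon$ w.h.p.*

Both are proved in Appendix B.

## 3 Results for shared representations

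### 3.1 Thresholds and the role of the spectrum

**Corollary 3.1.** *Let $w_+=\max\operatorname{supp}\nu$.*

1. *$e_\star<1$ if and only if $\mu w_+>(1+\sigma^2)\sqrt\eta$.*
2. *$e_\star\to0$ as $\sigma\to0$ if and only if $\mu\ge1+\eta$. If $\mu>1+\eta$, then $e_\star\sim\sigma^2(1+\eta)/(\mu-1-\eta)$.*
3. *The flat spectrum $\nu=\delta_1$ maximizes $e_\star$.*

The formula also exhibits sequential learning. Directions of weight $w$ start to reduce the error once $\lambda_kw>\sqrt\eta$. Learning strong directions lowers the effective noise $s_k$, which can bring weaker directions above their threshold.

### 3.2 Recovering the subspace

**Theorem 3.2.** *Let $\sigma>0$ and $\theta_i\sim\mathcal N(0,I/r)$. Over all estimators that return a rank-$r$ orthogonal projector,*

$$\inf_{\hat P}\sup_U\frac1{2r}\mathbb E\|\hat P-UU^\top\|_F^2\to1-q(\lambda_\star).$$

*The top left singular space of the last $R_k$ attains this limit as $\delta\to0$.*

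This confirms (2). For example, take $t=d$, $\sigma\to0$ and $1\le\mu\le2$. Then $e_\star=\mu(2-\mu)$ and the subspace error is $2-\mu$. At $\mu=2$, the spectral estimator given by the first round alone still has subspace error $1/2$.

### 3.3 Exact recovery

**Theorem 3.3.** *Consider Gaussian tasks with $\sigma=0$ and $r/\log d\to\infty$. If $\mu>1+\eta$, there is an algorithm that, for every fixed $U$, w.h.p. recovers $B$ to every accuracy $2^{-n}$ in $\operatorname{poly}(d,n)$ arithmetic operations. If $mt<r(d+t-r)$ and $U$ is Haar, every estimator equals $B$ with probability zero.*

Since $r(d+t-r)\sim(1+\eta)rt$, the two conditions match. The proof is in Appendix D.

## 4 Discussion and conclusions

At growing rank, multi-task regression has the error of a matrix denoising problem whose noise level solves (4). This equation never has more than one solution, and an iterative spectral method reaches the statistical optimum.

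Our results assume isotropic Gaussian covariates, a bounded condition number and the homogeneity condition (3). They do not cover $r\propto d$. The converse for the full error curve holds for every $\sigma>0$, and hence in the limit $\sigma\to0$. At exactly zero noise, our converse concerns exact recovery only.

## References

- Bandeira, Boedihardjo, van Handel (2023). Matrix concentration inequalities and free probability. *Invent. Math.*
- Benaych-Georges, Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*
- Berthier, Montanari, Nguyen (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference.*
- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.*
- Boursier, Konobeev, Flammarion (2022). Trace norm regularization for multi-task learning with scarce data. *COLT.*
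- Cai, Chakraborty, Kpotufe (2026). The geometry of multitask learning. arXiv:2610.40713.
- Charisopoulos et al. (2021). Low-rank matrix recovery with composite optimization. *Found. Comput. Math.*
- Ding, Du, Fang (2026). Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473.
- Du, Hu, Kakade, Lee, Lei (2021). Few-shot learning via learning the representation, provably. *ICLR.*
- Erba et al. (2025). Bilinear sequence regression. *Phys. Rev. X.*
- Gavish, Donoho (2017). Optimal shrinkage of singular values. *IEEE Trans. Inf. Theory.*
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory.*
- Montanari, Tse (2006). Analysis of belief propagation for non-linear problems. *ITW.*
- Niu, Su, Xu, Yang (2024). Learning with shared representations. arXiv:2409.04919.
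- Reeves, Pfister (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory.*
- Romanov, Gavish (2018). Near-optimal matrix recovery from random linear measurements. *PNAS.*
- Schülke, Schniter, Zdeborová (2016). Phase diagram of matrix compressed sensing. *Phys. Rev. E.*
- Thekumparampil, Jain, Netrapalli, Oh (2021). Sample efficient linear meta-learning by alternating minimization. arXiv:2105.08306.
- Tripuraneni, Jin, Jordan (2021). Provable meta-learning of linear representations. *ICML.*
- Troiani, Cui, Dandi, Krzakala, Zdeborová (2025). Fundamental limits of learning in sequence multi-index models and deep attention networks. *ICML.*
- Vaswani (2023). Efficient federated low rank matrix recovery via alternating GD and minimization. arXiv:2306.17782.
- Xu, Maillard, Zdeborová, Krzakala (2025). Fundamental limits of matrix sensing. *COLT.*
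- Yu, Wang, Samworth (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika.*

## Appendix A. Matrix denoising at growing rank

### A.1 Scalar identities

Set $\phi(\ell)=\ell[1-q(\ell)\tilde q(\ell)]$, so that $\lambda e(\lambda)=\int\phi(\lambda w)\,d\nu$. Also set

$$\mathcal J(\lambda)=-\int\big[\eta\log(1-q(\lambda w))+\log(1-\tilde q(\lambda w))\big]d\nu.$$

**Lemma A.1.** *The function $\phi$ is concave and increases strictly to $1+\eta$. The function $e$ is positive, equals one for $\lambda w_+\le\sqrt\eta$, and decreases strictly afterwards. Moreover, $\int_0^\lambda e-\mathcal J(\lambda)\to0$ as $\lambda\to\infty$.*

*Proof.* For $\ell\le\sqrt\eta$ we have $\phi(\ell)=\ell$. Beyond this point,

$$\phi(\ell)=1+\eta-\frac\eta\ell-\frac{1-\eta}{1+\ell}+\frac{\eta(1-\eta)}{\eta+\ell}.$$

The two pieces join with derivative one. On the second piece, each of $\phi'$ and $-\phi''$ has at most one negative term, and the term coming from $-\eta/\ell$ strictly dominates it. This gives the claims about $\phi$ and $e$.

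Integration gives $\int_0^L\phi(\ell)\,d\ell/\ell=\log L+\eta\log(L/\eta)+o(1)$. Since $1-q(L)\sim\eta/L$ and $1-\tilde q(L)\sim1/L$, the last claim follows. ∎

*Proof of Corollary 3.1.* We have $e_\star=1$ exactly when $e(\mu/(1+\sigma^2))=1$, which gives part 1. Part 2 follows from $\sigma^2\lambda_\star=\mu-\lambda_\star e_\star$ and $\lambda e(\lambda)\uparrow1+\eta$. For part 3, Jensen's inequality gives $\int\phi(\lambda w)d\nu\le\phi(\lambda)$. Thus $\delta_1$ minimizes $\lambda_\star$ and maximizes $e_\star=\mu/\lambda_\star-\sigma^2$. ∎

### A.2 Shrinkage

**Lemma A.2.** *Suppose that the $w_a$ lie in $[1/\kappa,\kappa]$ and have limiting law $\nu$. Let $u_a,v_a$ be the singular vectors of $B$. Let $R=B+G/\sqrt{\lambda^{(d)}r}$, with $G$ standard Gaussian and $\lambda^{(d)}\to\lambda\in(0,\infty)$.*

*(a) Both $\|F_\lambda(R)\|_F^2/t$ and $\langle B,F_\lambda(R)\rangle/t$ tend to $1-e(\lambda)$.*

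*(b) For every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., $\|F_{\lambda'}(R')-F_\lambda(R)\|_F^2\le\varepsilon t$ whenever $R'-R$ is $\delta$-small and $|\lambda'-\lambda|\le\delta$.*

*(c) Suppose that $\lambda\liminf\min_aw_a>\sqrt\eta$ and $R'-R$ is negligible. The projectors $P,\tilde P$ on the top $r$ left and right singular vectors of $R'$ satisfy*

$$\frac1r\sum_a\Big(|u_a^\top Pu_a-q(\lambda w_a)|+|v_a^\top\tilde Pv_a-\tilde q(\lambda w_a)|\Big)\to0.$$

*Proof.* Rescale $R$ to $Y=U\operatorname{diag}(\sqrt{\ell_a})V^\top+G/\sqrt t$, where $\ell_a=\lambda^{(d)}w_a$. Let $H,H_0,J$ be the symmetric dilations of $Y$, $G/\sqrt t$ and $\operatorname{diag}(\sqrt{\ell_a})$. With $L=\operatorname{diag}(U,V)$, we have $H=H_0+LJL^\top$.

Fix $z$ nonreal, or real and above $1+\sqrt\eta$, and put $N=L^\top(z-H_0)^{-1}L$. By invariance of $G$, we may take $U,V$ Haar and independent of $G$. Concentration on the sphere, a net of size $e^{O(r)}=e^{o(d)}$, and the Marchenko–Pastur law give

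$$\|N-\operatorname{diag}(g_1I,g_2I)\|\to0,\qquad zg_1=1+T,\quad zg_2=1+\eta T,\quad T=g_1g_2.$$

In particular $z^2=(1+T)(1+\eta T)/T$, and $T$ decreases from $\eta^{-1/2}$ to $0$ on $(1+\sqrt\eta,\infty)$.

For nonreal $z$, this equation excludes $T>0$. Hence $L^\top(z-H)^{-1}L=(I-NJ)^{-1}N$ is within $o(1)$, in spectral norm, of the direct sum over $a$ of

$$\frac1{1-\ell_aT}\begin{pmatrix}g_1&\sqrt{\ell_a}\,T\\ \sqrt{\ell_a}\,T&g_2\end{pmatrix}.$$

This is the Stieltjes transform of the limiting spectral measure for a single spike. Outside $[-1-\sqrt\eta,1+\sqrt\eta]$, that measure has mass only if $\ell_a>\sqrt\eta$. The mass then sits at $\pm y(\ell_a)$, where $y(\ell)^2=(1+\ell)(\eta+\ell)/\ell$. Since $T'=-2z/(\ell^2-\eta)$ at these points, the residues are

$$\frac12\begin{pmatrix}q&\pm\sqrt{q\tilde q}\\ \pm\sqrt{q\tilde q}&\tilde q\end{pmatrix}. \tag{5}$$

By Stone–Weierstrass, convergence extends from resolvents to continuous functions of $H$, uniformly in $a$.

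For real $z>1+\sqrt\eta$, w.h.p. the number of eigenvalues of $H$ above $z$ equals the number of eigenvalues of $N^{1/2}JN^{1/2}$ above one. The latter matrix has eigenvalues $\pm\sqrt{\ell_aT(z)}+o(1)$. Thus, uniformly in $a\le r$, the $a$-th singular value of $Y$ is $y(\ell_a)+o(1)$ if $\ell_a>\sqrt\eta$, and at most $1+\sqrt\eta+o(1)$ otherwise. Weyl's inequality gives the latter bound for $a>r$ too.

(a) We have $h(y(\ell))^2=\ell q(\ell)\tilde q(\ell)$, which gives the norm. For the inner product, integrate the odd extension of $h$ against (5). Truncation to $r$ singular values costs $o(1)$ in spectral norm, hence $o(r)$ in the rescaled inner product.

(b) The function $h_\varepsilon=(h-\varepsilon)_+$ is Lipschitz and vanishes on a neighborhood of $[0,1+\sqrt\eta]$. Let $h_\varepsilon[Y]$ apply it to all singular values. After rescaling, $Y'=Y+E_1+E_2$ with $\|E_1\|_F^2=O(\delta r)$ and $\|E_2\|^2=O(\delta)$.

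For small $\delta$, both $h_\varepsilon[Y]$ and $h_\varepsilon[Y+E_2]$ have rank at most $r$. By polynomial approximation, they differ by at most $\varepsilon$ in spectral norm. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm, so adding $E_1$ costs $O_\varepsilon(\delta r)$ in squared Frobenius norm. By Mirsky's inequality, truncating $h_\varepsilon[Y']$ to rank $r$ costs the same order.

Finally, replacing $h_\varepsilon$ by the shrinker of $F_{\lambda'}$ changes the image of a singular value $y$ by $O(\varepsilon)(1+y)$. Over the top $r$ values this costs $O(\varepsilon^2r)$. Choose $\varepsilon$ and then $\delta$ small.

(c) The top $r$ eigenvalues of $H$ are separated from the others by a constant gap, so (5) proves the claim for $R$. A perturbation $E$ moves their spectral projector by at most $C\min(\sqrt r\|E\|,\|E\|_F)/\text{gap}$ in Frobenius norm, where the gap is that of the unperturbed matrix (Yu et al., 2015). Apply this to $E_2$ and then to $E_1$. ∎

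### A.3 Information and area

**Lemma A.3.** *Let $B$ follow an invariant prior. Suppose that an observation $\mathcal O$ of $B$ determines a negligible perturbation of $B+G/\sqrt{\lambda^{(d)}r}$, with $G$ standard Gaussian given $(U,V,w)$ and $\lambda^{(d)}\to\lambda>\kappa\sqrt\eta$. Then $\liminf\frac2{rt}I(B;\mathcal O)\ge\mathcal J(\lambda)$.*

*Proof.* For a fixed rank-$r$ projector $P$, the determinant $\det(U^\top(I-P)U)$ has Wilks' distribution. It is a product of independent $\mathrm{Beta}(A_a,r/2)$ variables, with $A_a=(d-r-a+1)/2$ for $a\le r$. For $p=(d-3r)/2$, the negative $p$-th moment of each factor is

$$\frac{\Gamma(A_a+r/2)}{\Gamma(A_a)}\cdot\frac{\Gamma(A_a-p)}{\Gamma(A_a-p+r/2)}\le(d/r)^{r/2}.$$

Hadamard's inequality therefore gives $\mathbb E\prod_a(1-u_a^\top Pu_a)^{-p}\le(d/r)^{r^2/2}=e^{o(dr)}$. For the projector $P=P(\mathcal O)$ of Lemma A.2(c), the Donsker–Varadhan inequality now yields

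$$I(U;\mathcal O)\ge-p\,\mathbb E\sum_a\log(1-u_a^\top Pu_a)-o(dr).$$

The same holds for $V$, with $t$ replacing $d$. Independence gives $I(B;\mathcal O)\ge I(U;\mathcal O)+I(V;\mathcal O)$. Each term $-\log(1-\cdot)$ is nonnegative, so Lemma A.2(c) and Fatou's lemma conclude. ∎

**Lemma A.4.** *Let $f_d$ be uniformly bounded and nonincreasing on $(0,\infty)$, and let $f$ be bounded and continuous. Suppose that $\limsup_df_d\le f$ and*

$$\limsup_{x\to\infty}\limsup_d\int_0^x(f-f_d)\le0.$$

*Then $f_d\to f$ locally uniformly.*

*Proof.* Suppose that $f_d(x_0)\le f(x_0)-2\varepsilon$ along a subsequence. Then $f-f_d\ge\varepsilon$ on a fixed interval to the right of $x_0$. By Fatou's lemma, the rest of the integral has nonnegative lower limit, a contradiction. Monotonicity upgrades pointwise to locally uniform convergence. ∎

### A.4 The ideal trajectory

Assume $s_0>\dots>s_k$. Put $\gamma_l^2=1/s_l-1/s_{l-1}$, with $s_{-1}=\infty$. For independent standard Gaussian matrices $G_l$, define

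$$R_l^\circ=B+\frac{s_l}{\sqrt m}\sum_{n\le l}\gamma_nG_n,\qquad B_0^\circ=0,\qquad B_{l+1}^\circ=F_{\lambda_l}(R_l^\circ).$$

The noise in $R_l^\circ$ has variance $s_l/m$.

**Lemma A.5.** *If $B$ is regular, then for $l,n\le k+1$,*

$$\frac1t\sum_i\Big|\langle\beta_i-\beta^\circ_{l,i},\beta_i-\beta^\circ_{n,i}\rangle+\sigma^2-s_{\max(l,n)}\Big|\to0.$$

*Proof. Step 1: averages over tasks.* By equivariance, rotating $B$ on both sides by Haar matrices leaves the joint law of all Frobenius inner products unchanged. Under this prior, let $f_d(\lambda)$ be the minimum mean squared error, divided by $t$, for observing $B+G/\sqrt{\lambda r}$.

The bound $\|F_\lambda(R)\|_F^2\le r\|R\|^2$ gives uniform integrability, so Lemma A.2(a) implies $\limsup f_d\le e$. The identity of Guo et al. (2005) reads $\frac2{rt}I(B;B+G/\sqrt{\lambda r})=\int_0^\lambda f_d$. Lemmas A.1, A.3 and A.4 then give $f_d\to e$. By Pythagoras,

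$$\mathbb E\|B^\circ_{l+1}-\mathbb E[B\mid R_l^\circ]\|_F^2=o(t).$$

Since $R_l^\circ/s_l=\sum_{n\le l}(\gamma_n^2B+\gamma_nG_n/\sqrt m)$, the matrix $R_l^\circ$ is sufficient for $B$ given $R_0^\circ,\dots,R_l^\circ$. The posterior means therefore form a martingale, and $\mathbb E\|B_l^\circ-B_n^\circ\|_F^2/t\to|s_l-s_n|$.

This limit also holds in probability. Indeed, replacing the shrinker by $h_\varepsilon$ changes $\|B_l^\circ-B_n^\circ\|_F/\sqrt t$ by $O(\varepsilon)$ w.h.p., and makes it an $o(1)$-Lipschitz function of the Gaussian matrices. Polarization with Lemma A.2(a) gives

$$\langle B-B_l^\circ,B-B_n^\circ\rangle/t\to s_{\max(l,n)}-\sigma^2.$$

*Step 2: individual tasks.* Let $W$ be a fixed linear combination of $B$ and the $B_l^\circ$, and put $M=W^\top W$. By polarization, it remains to prove

$$\frac1t\sum_i|M_{ii}-\operatorname{tr}M/t|\to0. \tag{6}$$

Partition the range of the $w_a$ into finitely many short intervals whose endpoints are not atoms of $\nu$. Round the $w_a$ to one value per interval, and set to zero the $o(r)$ values in intervals of zero $\nu$-mass. By Lemma A.2(b), this changes $W$ by an arbitrarily small multiple of $\sqrt t$ in Frobenius norm. It thus suffices to prove (6) for the rounded matrix.

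Let $\Pi_b$ be the spectral projectors of $B^\top B$, including that of its kernel, and let $n_b\to\infty$ be their ranks. By (3), the measure $(t/r)\sum_aV_{ia}^2\delta_{w_a}$ of the original matrix tends weakly to $\nu$ for all but $o(t)$ indices $i$. For these indices, $t(\Pi_b)_{ii}/n_b\to1$ for every $b$.

Let $Q$ be Haar among orthogonal matrices commuting with all $\Pi_b$. Then $BQ=OB$ for an orthogonal $O$, so $Q^\top MQ$ has the law of $M$. The $i$-th column $x$ of $Q$ has independent uniform components on spheres of squared radii $(\Pi_b)_{ii}$.

W.h.p., $M$ has rank $O(r)$ and norm $O(t/r)$. Given $M$, the form $x^\top Mx$ therefore has mean $\operatorname{tr}M/t+o(1)$. By the Poincaré inequality on a product of spheres, its variance is $O(\|M\|_F^2/t^2)=O(1/r)$.

Finally, the left side of (6) equals $\frac2t\sum_i(\operatorname{tr}M/t-M_{ii})_+$. Its summands are bounded w.h.p. because $M_{ii}\ge0$. This proves (6). ∎

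## Appendix B. Proofs of Lemma 2.2 and Theorem 2.3

**Gaussian conditioning –** Drop the task index. Write $\bar X=[X,\xi]$ and $\rho_l=(\beta-\hat\beta_l,\sigma)$, so that the $l$-th residual is $\bar X\rho_l$. Let $p_0,p_1,\dots$ be the Gram–Schmidt orthonormalization of $\rho_0,\rho_1,\dots$, with $p_l=0$ in case of linear dependence.

In round $l$, reveal $\bar Xp_l$ and then $\bar X^\top z_l$, for every task. Each query depends only on what has already been revealed. Conditionally, the blocks of the matrices $\bar X$ orthogonal to all previous left and right queries thus remain independent and standard Gaussian.

Inductively, $\bar Xp_n\in\operatorname{span}(z_0,\dots,z_n)$. If $p_l\ne0$, then $z_l$ is therefore the direction of the part of $\bar Xp_l$ orthogonal to $z_0,\dots,z_{l-1}$. This part is standard Gaussian in at least $m-l$ dimensions. Call its norm $\chi$.

It follows that $\bar X^\top z_l$ has coordinate zero along $p_n$ for $n<l$, coordinate $\chi$ along $p_l$, and a fresh standard Gaussian component on their orthogonal complement. Complete the latter independently to a standard Gaussian vector $g_l$. Discarding the last coordinate, we obtain

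$$f_l=\sqrt m\,p_l+g_l+\zeta_l,\qquad\mathbb E\|\zeta_l\|^2=O_l(1). \tag{7}$$

If $p_l=0$, the algorithm draws $f_l$ itself and (7) still holds. The matrices $G_l$ with columns $g_{l,i}$ are independent and standard Gaussian; after stopping, draw them independently. We use them to define the ideal trajectory.

*Proof of Lemma 2.2.* We show by induction that $\hat s_l\to s_l$ and $\|\hat B_l-B_l^\circ\|_F^2/t\to0$. For $l=0$, this holds because $\hat s_0$ has mean $\|B\|_F^2/t+\sigma^2$ and variance $O(1/m)$.

Assume the claim up to $k$. Then round $k$ is executed w.h.p. By Lemma A.5 and Cauchy–Schwarz, the Gram matrices $\Gamma_i$ of $\rho_{0,i},\dots,\rho_{k,i}$ satisfy

$$\frac1t\sum_i\|\Gamma_i-\Gamma_\star\|\to0,\qquad(\Gamma_\star)_{ln}=s_{\max(l,n)}.$$

At the Gram matrix $\Gamma_\star$, we have $\langle\rho_l/s_l,\rho_n/s_n\rangle=1/s_{\min(l,n)}$. The increments of $\rho_l/s_l$ are then orthogonal with norms $\gamma_l>0$, so they equal $\gamma_lp_l$. Hence

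$$\Psi(\Gamma)=\Big\|\rho_k-s_k\sum_{l\le k}\gamma_lp_l\Big\|^2,$$

which depends only on the Gram matrix, vanishes at $\Gamma_\star$. It is continuous there because $\Gamma_\star$ is positive definite, and it is at most $C(1+\|\Gamma\|)$ everywhere. Thus $\Psi(\Gamma)\le\varepsilon+C_\varepsilon\|\Gamma-\Gamma_\star\|$ for every $\varepsilon>0$, and $\frac1t\sum_i\Psi(\Gamma_i)\to0$.

By (7), the columns of $R_k-R_k^\circ$ are the first $d$ coordinates of

$$\Big(\hat s_k\sum_l\hat\gamma_lp_l-\rho_k\Big)+\frac{\hat s_k}{\sqrt m}\sum_l\hat\gamma_l\zeta_l+\sum_l\frac{\hat s_k\hat\gamma_l-s_k\gamma_l}{\sqrt m}\,g_l.$$

The first two terms form matrices of squared Frobenius norm $o(t)$, since $m\to\infty$. The third has spectral norm $o(\sqrt{t/r})$. So $R_k-R_k^\circ$ is negligible. Parts (a) and (b) of Lemma A.2 complete the induction and give the stated limits. ∎

*Proof of Theorem 2.3.* If $e(\lambda_0)=1$, then $e_\star=1$. W.h.p. the algorithm stops after its first round, with error tending to one.

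Otherwise, Lemma A.1 shows that $s_k$ is positive and strictly decreasing. Induction gives $\lambda_k\le\lambda_\star$, and any finite limit of $\lambda_k$ solves (4). Hence $\lambda_k\uparrow\lambda_\star$.

Choose $K$ with $e(\lambda_K)<e_\star+\varepsilon/2$. For small $\delta$, w.h.p. the algorithm reaches round $K$ and stops within $O(1/\delta)$ rounds. Lemma 2.2 applies to each of these finitely many rounds. ∎

## Appendix C. Proofs of Theorems 2.1 and 3.2

*Proof of Theorem 2.1.* Let $\mathcal D_n$ contain $n$ examples per task, and let $\varepsilon_n$ be the corresponding minimum mean squared error per task. Write $e_\star(u)$ for the value of $e_\star$ at $\mu=u$, and set

$$f_d(u)=\log(1+\varepsilon_{\lfloor ur\rfloor}/\sigma^2),\qquad f(u)=\log(1+e_\star(u)/\sigma^2).$$

The functions $f_d$ are bounded and nonincreasing, and $f$ is continuous. Projecting the output of Algorithm 1 on the Frobenius ball of radius $2\sqrt t$ makes its error uniformly integrable. Theorem 2.3 thus gives $\limsup f_d\le f$.

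The next label of a task can be predicted from its covariate and $\mathcal D_n$ with mean squared error $\sigma^2+\varepsilon_n$. The chain rule and the Gaussian maximum entropy bound give

$$\frac2{rt}I(B;\mathcal D_{\lfloor xr\rfloor})\le\int_0^xf_d.$$

For large $x$, apply Lemmas 2.2 and A.3 at $\mu=x$, and then let $k\to\infty$. Writing $\lambda=\lambda_\star(x)$, we get $\liminf_d\int_0^xf_d\ge\mathcal J(\lambda)$.

On the other hand, substituting (4) and integrating by parts gives

$$\int_0^xf=\int_0^\lambda e+\lambda\Big[(\sigma^2+e(\lambda))\log\Big(1+\frac{e(\lambda)}{\sigma^2}\Big)-e(\lambda)\Big].$$

As $x\to\infty$, we have $\lambda\to\infty$, and the last term is $O(\lambda e(\lambda)^2)=O(1/\lambda)$. By Lemma A.1, $\int_0^xf-\mathcal J(\lambda)\to0$. Lemma A.4 now gives $f_d\to f$ locally uniformly. ∎

*Proof of Theorem 3.2.* The loss is $1-\operatorname{tr}(U^\top\hat PU)/r$. The upper bound is trivial if $q(\lambda_\star)=0$. Otherwise it follows from Lemmas 2.2 and A.2(c).

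For the converse, take $U$ Haar. Suppose that $\hat P=WW^\top$, with $W^\top W=I_r$, has expected overlap tending to $\bar q$ along a subsequence. On one additional task, regress the labels on the indices $Z=XW$ with ridge penalty $\zeta r$. The part of $\beta$ orthogonal to $W$ acts as independent Gaussian noise. The limiting error on this task is therefore

$$\mathcal R(\bar q,\zeta)=1-\bar q+\int\frac{\zeta^2\bar q+(\sigma^2+1-\bar q)x}{(x+\zeta)^2}\,d\mathsf{MP}(x),$$

where $\mathsf{MP}$ is the limiting spectral law of $Z^\top Z/r$. This expression decreases strictly in $\bar q$. By exchangeability and Theorem 2.1 for $t+1$ tasks, it is at least $e_\star$.

If $q_\star:=q(\lambda_\star)=0$, then $e_\star=1$. Since $\mathcal R=1-2\mu\bar q/\zeta+O(\zeta^{-2})$, we get $\bar q=0$.

Otherwise, put $v=\sigma^2+1-q_\star$ and $\zeta=v/q_\star$. Then $\mathcal R(q_\star,\zeta)=1-q_\star+vg$, where $g=\int(x+\zeta)^{-1}d\mathsf{MP}$ is the unique positive solution of $1/g=\zeta+\mu/(1+g)$. The identity $\tilde q(\lambda)=\lambda q(\lambda)/(1+\lambda q(\lambda))$ gives

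$$e_\star=1-q_\star+\frac{q_\star}{1+\lambda_\star q_\star}.$$

Together with (4), this shows that $g=q_\star/[v(1+\lambda_\star q_\star)]$ solves the equation. Hence $\mathcal R(q_\star,\zeta)=e_\star$, and $\bar q\le q_\star$. ∎

## Appendix D. Proof of Theorem 3.3

For the converse, condition on the designs. The law of $B$ has a density on the manifold of rank-$r$ matrices, whose dimension exceeds $mt$. Off a null set, the analytic measurement map has locally constant rank and fibers of positive dimension. An estimator is correct at no more than one point per fiber, hence on a null set by Fubini's theorem.

Now let $\mu>1+\eta$. Constants may depend on $\mu,\eta,\kappa$.

### D.1 Uniform estimates

Since $r/\log t\to\infty$, w.h.p. every task satisfies $\|\theta_i\|\le C$ and $\sigma_{\min}(X_iU)\ge2c_0\sqrt r$, where $c_0=(\sqrt\mu-1)/4$. Also $\|\sum_i\theta_i\theta_i^\top\|\le Ct/r$. Let $P_i^\star$ project on the orthogonal complement of the range of $X_iU$.

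**Lemma D.1.** *Fix $\varepsilon>0$. W.h.p., every $H\in\mathbb R^{d\times r}$ satisfies:*

1. *$\|H\theta_i\|\ge c_\varepsilon\|H\|_F/\sqrt r$ for all but $\varepsilon t$ tasks;*
2. *$\sum_i\|X_iH\|^2\le Ctr\|H\|^2$;*
3. *$\sum_i\|X_iH\theta_i\|^2\le Ct\|H\|_F^2$;*
4. *$\sum_i\|P_i^\star X_iH\theta_i\|\ge ct\|(I-UU^\top)H\|_F$.*

*Proof.* (1) Slabs in $\mathbb R^r$ have VC dimension $O(r)=o(t)$. Hence every unit $v$ has $|v^\top\theta_i|<c'_\varepsilon/\sqrt r$ for at most $\varepsilon t/2$ tasks. For standard Gaussian $g$, the events $\|H^\top g\|\ge c\|H\|_F$ and $|g^\top H\theta_i|\le2\|H\theta_i\|$ each have probability at least $3/4$. For small $c_\varepsilon$, a task violating (1) thus lies in the slab of $v=H^\top g/\|H^\top g\|$ with probability at least $1/2$. Average over $g$.

(2) The square root of the left side is a seminorm in $H$. For fixed $\|H\|\le1$, it is $1$-Lipschitz in the designs and has mean $O(\sqrt{tr})$. Take a union bound over a $1/2$-net of size $5^{dr}$.

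(3) Bandeira et al. (2023) prove that a centered Gaussian matrix $\mathcal X$ with at most $n$ rows and columns satisfies

$$\mathbb E\|\mathcal X\|\le C\Big(\|\mathbb E\mathcal X\mathcal X^\top\|^{1/2}+\|\mathbb E\mathcal X^\top\mathcal X\|^{1/2}+\|\operatorname{Cov}(\operatorname{vec}\mathcal X)\|^{1/2}\log^{3/2}n\Big).$$

Condition on the $\theta_i$ and take $\mathcal X:H\mapsto(X_iH\theta_i)_i$. The three norms are $O(d)$, $O(t)$ and $O(1)$. Gaussian concentration gives the claim.

(4) We may assume that $U^\top H=0$ and $\|H\|_F=1$. Since $\mu-1>\eta$, we can use (1) with $\varepsilon$ so small that $(1-2\varepsilon)t(m-r)\ge(1+\varepsilon)dr$. Given all $\theta_i$ and $X_iU$, the summands are independent, with laws $\|H\theta_i\|\chi_{m-r}$.

If their sum is at most $2\delta t$, then at least $(1-2\varepsilon)t$ tasks satisfy (1) and have summand at most $2\delta/\varepsilon$. Since $\mathbb P(\chi_j\le x\sqrt j)\le(\sqrt e\,x)^j$, this has probability at most $2^t(C_\varepsilon\delta)^{(1+\varepsilon)dr}$. By (3), the sum is $Ct$-Lipschitz in $H$, so a net of size $(C/\delta)^{dr}$ suffices. The union bound tends to zero for a small constant $\delta$. ∎

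### D.2 Initialization in spectral norm

Hold out $m'=\lfloor\varepsilon_0r\rfloor$ examples $(X_i',y_i')$ per task, where $\mu-\varepsilon_0>1+\eta$. On the remaining data, Theorem 2.3 gives $\|B-\hat B\|_F^2\le\varepsilon_1t$ for any prescribed constant $\varepsilon_1>0$. Set

$$b_i=\beta_i-\hat\beta_i,\qquad z_i=y_i'-X_i'\hat\beta_i=X_i'b_i,\qquad\tilde\beta_i=\hat\beta_i+X_i'^\top z_i/m'.$$

Keep the tasks in $S=\{i:\|z_i\|^2\le\sqrt{\varepsilon_1}\,m'\}$. W.h.p., every $\|z_i\|^2$ is within a factor two of $m'\|b_i\|^2$. Thus $|S^c|\le2\sqrt{\varepsilon_1}\,t$, and $\|b_i\|\le1$ on $S$.

Decomposing $X_i'$ along $b_i$ gives $\tilde\beta_i-\beta_i=\|z_i\|g_i/m'+\omega_ib_i$. Here the $g_i$ are independent standard Gaussian vectors, and the scalars $\omega_i$ are independent with $\mathbb E\omega_i^4=O(m'^{-2})$. Bound the first term by the spectral norm of a Gaussian matrix. Bound the second in Frobenius norm, using Chebyshev's inequality over the tasks with $\|b_i\|\le1$. W.h.p.,

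$$\|\tilde B_S-B_S\|^2\le C\sqrt{\varepsilon_1}\,t/m'.$$

Lemma D.1(1) gives $\sigma_r(B_S)^2\ge ct/r$. Let $V_0$ contain the top $r$ left singular vectors of $\tilde B_S$. By Wedin's theorem, for any constant $\tau>0$ and small enough $\varepsilon_1$, the span of $U$ equals that of $V_0+\Delta^\star$ for some

$$\Delta^\star\in\mathcal C=\{\Delta:V_0^\top\Delta=0,\ \|\Delta\|\le\tau\}.$$

### D.3 Linear convergence

Write $\beta_i=(V_0+\Delta^\star)\alpha_i$, where $\alpha_i=V_0^\top U\theta_i$. For small $\tau$, the matrix $V_0^\top U$ is well conditioned. Parts 3 and 4 of Lemma D.1 then hold with $\alpha_i$ in place of $\theta_i$. When $V_0^\top H=0$, the right side of part 4 is at least $ct\|H\|_F$, for a smaller $c$.

Given $\Delta\in\mathcal C$, put $A_i=X_i(V_0+\Delta)$ and $\mathcal I=\{i:\sigma_{\min}(A_i)\ge c_0\sqrt r\}$. Let $\hat\alpha_i=A_i^+y_i$, and let $P_i$ project on the orthogonal complement of the range of $A_i$. Update by the convex program

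$$\Delta^+\in\arg\min_{\Delta'\in\mathcal C}\sum_{i\in\mathcal I}\big\|P_i\big(y_i-X_i(\Delta'-\Delta)\hat\alpha_i\big)\big\|.$$

Let $E=\Delta^\star-\Delta$ and $H=\Delta^+-\Delta^\star$. Both have spectral norm at most $2\tau$. Since $y_i=A_i\alpha_i+X_iE\alpha_i$, we have $\|\hat\alpha_i-\alpha_i\|\le\|X_iE\alpha_i\|/(c_0\sqrt r)$ on $\mathcal I$. Cauchy–Schwarz and parts 2 and 3 give, for every $K\in\mathbb R^{d\times r}$,

$$\sum_{i\in\mathcal I}\|X_iK(\hat\alpha_i-\alpha_i)\|\le Ct\|K\|\,\|E\|_F. \tag{8}$$

Taking $K=E$ bounds the objective at $\Delta^\star$ by $Ct\tau\|E\|_F$. Optimality of $\Delta^+$, the triangle inequality, and (8) with $K=H$ then give

$$\sum_{i\in\mathcal I}\|P_iX_iH\alpha_i\|\le Ct\tau\|E\|_F.$$

For every task, $\|\mathbf 1_{i\in\mathcal I}P_i-P_i^\star\|\le C\|X_iE\|/\sqrt r$. On $\mathcal I$, this is the perturbation bound for range projectors. Off $\mathcal I$, it holds because $\|X_iE\|\ge c_0\sqrt r$. Parts 2–4 now yield

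$$ct\|H\|_F\le\sum_i\|P_i^\star X_iH\alpha_i\|\le Ct\tau\big(\|E\|_F+\|H\|_F\big).$$

For a small constant $\tau$, it follows that $\|H\|_F\le\|E\|_F/2$.

These estimates are uniform in $\Delta$, so every iteration can reuse the same data. Start from $\Delta=0$. After $O(n+\log d)$ iterations, $\mathcal I$ contains all tasks, and the matrix with columns $(V_0+\Delta)\hat\alpha_i$ is within $2^{-n}$ of $B$. Solving each program to additive accuracy $\epsilon$ adds only $O(\epsilon/t)$ to the recursion, so the total cost is $\operatorname{poly}(d,n)$. ∎
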